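# The Price of Universal Rate-Distortion-Perception Representations Depends on the Perception Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Qian, Chen and Khisti [1] showed that, under squared error and Wasserstein-2 perception, one encoder serves the whole distortion-perception tradeoff of a scalar Gaussian source at no extra rate. We ask how this depends on the perception measure, and give a necessary and sufficient condition for zero penalty. Among Wasserstein distances and $f$-divergences, only $W_2$ and one direction of the KL divergence satisfy it at all rates. We then find the exact low-rate limit of the factor by which a fixed encoder must exceed the rate $R$ of dedicated encoders. The limit is $2/(1+\sqrt{2/\pi})$ under $W_1$, and under Rényi divergences it is finite exactly for orders above $1/3$. Under total variation the factor grows as $\frac1{16}\ln(1/R)$. One encoder serves all convex perception measures at once with the optimal factor $\frac12\ln(1/R)$. Over general sources, $W_2$ is the only measure in the two families for which the factor is bounded.

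## 1 Introduction

A lossy compressor can be judged by how close each reconstruction is to its input, or by how close the law of its reconstructions is to the law of the source. Blau & Michaeli [2] formalized the conflict between these criteria, which gives every rate a curve of optimal operating points. Zhang et al. [1] asked whether this curve can be traversed by changing only the decoder. For the scalar Gaussian source they proved that it can.

Their theorem uses the Wasserstein-2 distance. They note that a KL divergence gives the same tradeoff up to reparametrization, and their experiments use the Wasserstein-1 distance. They also argue that universality holds approximately at low rates, for general perception measures. This suggests that universality is a property of the source, with the perception measure playing a minor role. Is that so?

We show that it is not. Let $U_d(R)$ be the least rate at which one encoder matches all dedicated encoders of rate $R$ under the perception measure $d$. The relevant objects turn out to be the laws of least second moment in the balls of $d$. A Gaussian source has zero penalty at all rates exactly when these laws can be taken Gaussian. Otherwise their shapes vary with the perception level, and a minimum-norm problem over these shapes gives the low-rate limit of $U_d(R)/R$. For the Gaussian source the results are as follows.

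| Perception measure | Zero penalty | $U_d(R)/R$ as $R\to0$ |
|---|---|---|
| $W_2$, or $\mathrm{KL}(p_{\hat X}\Vert p_X)$ | at every rate [1] | $1$ |
| $W_1$ | at no positive rate | $2/(1+\sqrt{2/\pi})\approx1.1124$ |
| Rényi, order $\alpha>1/3$, $\alpha\neq1$ | at no positive rate | finite limit |
| Rényi, order $0<\alpha\le1/3$, or $\mathrm{KL}(p_X\Vert p_{\hat X})$ | at no positive rate | $\infty$ |
| Total variation | at no positive rate | $\sim\frac1{16}\ln(1/R)$ |
| All convex measures at once | at no positive rate | $\sim\frac12\ln(1/R)$ |

We then turn to general sources, where the remaining KL divergence also fails. All proofs are in the appendix.

## 2 Related Works

The rate-distortion-perception function of [2] was given an operational meaning by Theis & Wagner [3]. The tradeoff attainable from a fixed representation under squared error was characterized in [1] and by Freirich et al. [4].

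Later work on universality has mostly varied the source or the amount of common randomness. Vector Gaussian sources need not have universal representations [5, 6], and Wang et al. [7] prove sharp approximate universality bounds for them. Spherical sources do have universal representations [8]. These works, which are the closest to ours, use $W_2$ or $\mathrm{KL}(p_{\hat X}\Vert p_X)$. We fix the source and vary the measure.

For other divergences, Serra et al. [9] bound the Gaussian rate-distortion-perception function using jointly Gaussian reconstructions. Xie et al. [10] show that Gaussian reconstructions can be suboptimal when common randomness is limited. Theorem 1 decides when they are optimal with unlimited common randomness.

Three ideas are borrowed from elsewhere. The quadratic approximation of mutual information for weak channels is standard [11]. The threshold $1/3$ is familiar from maximizing Rényi entropy at fixed variance [12]. The Student law in Section 3.3 is the envelope associated with Scarf's moment bound [13, 14].

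## 3 Perception Measures and Universal Representations

Throughout, $X$ is a real source with law $\mu$, mean $0$ and variance $1$. Distortion is mean squared error, logarithms are natural, and $\gamma=\mathcal N(0,1)$.

**Definition 1.** A *perception measure* is a function $\nu\mapsto d(\mu,\nu)\in[0,\infty]$, on laws with finite second moment, that is convex, weakly lower semicontinuous, and zero only at $\mu$. It is *symmetric* if reflecting $\nu$ about $0$ leaves it unchanged. For $P\in[0,\infty]$, let $B_P=\{\nu:d(\mu,\nu)\le P\}$.

The main examples are the Wasserstein costs $W_q^q$ with $1\le q<\infty$, and the $f$-divergences
$$d_f(\mu,\nu)=\int f\Big(\frac{d\nu_{\rm ac}}{d\mu}\Big)d\mu+f'(\infty)\,\nu_{\rm sing}(\mathbb R),$$
where $f:(0,\infty)\to[0,\infty)$ is convex and zero only at $1$. Total variation is $f(r)=|r-1|/2$. For $\alpha\ge0$, let
$$f_\alpha(r)=\frac{r^\alpha-\alpha r+\alpha-1}{\alpha(\alpha-1)},\qquad f_1(r)=r\ln r-r+1,\qquad f_0(r)=r-1-\ln r .$$
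Then $f_1$ gives $\mathrm{KL}(\nu\Vert\mu)$ and $f_0$ gives $\mathrm{KL}(\mu\Vert\nu)$. For $\alpha>0$, the balls of $d_{f_\alpha}$ are those of the Rényi divergence of order $\alpha$ of $\nu$ from $\mu$.

**Definition 2** ([1]). A representation $Z$ of $X$ is *$\Theta$-universal* if, for each $(D,P)\in\Theta$, some decoder $p_{\hat X|Z}$ has distortion at most $D$ and output law in $B_P$. The infimum of $I(X;Z)$ over such $Z$ is $R(\Theta)$, written $R(D,P)$ for a single pair. The *rate penalty* is $A(\Theta)=R(\Theta)-\sup_\Theta R(D,P)$, and $\Omega(R)=\{(D,P):R(D,P)\le R\}$.

We study
$$U_d(R)=R(\Omega(R)).$$
By [1, Theorem 5], this is an operational rate for block codes with common randomness and per-letter perception constraints. Let $D(R,P)$ be the least distortion subject to $I(X;\hat X)\le R$ and $p_{\hat X}\in B_P$.

For a law $\nu$, let $T_\nu$ be the nonincreasing function on $(0,1)$ with law $\nu$. Norms and inner products are those of $L^2(0,1)$.

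**Definition 3.** For finite $P$, let $s_P^2=\min_{\nu\in B_P}\int x^2d\nu$, and call the minimizers *least-energy laws*. When $s_P>0$, the *shapes at level $P$* are the unit vectors $T_\nu/s_P$, where $\nu$ is a least-energy law.

### 3.1 Gaussian Case

Let $X\sim\gamma$, $0<R<\infty$ and $\rho=\sqrt{1-e^{-2R}}$. The classical optimal reconstruction has law $\mathcal N(0,\rho^2)$. Call $P$ *active* if this law lies outside $B_P$. A penalty can already be detected with two decoders.

**Theorem 1.** *Let $X\sim\gamma$, let $d$ be symmetric, and let $P$ be active. Put $\Theta=\{(e^{-2R},\infty),(D(R,P),P)\}$. The following are equivalent.*

*(a) $A(\Theta)=0$.*

*(b) $D(R,P)$ is attained by a reconstruction jointly Gaussian with $X$.*

*(c) $s_P>\rho$ and $\mathcal N(0,s_P^2)\in B_P$.*

**Corollary 1.** *Let $X\sim\gamma$.*

*(i) Let $d=W_q^q$ with $q\ne2$, or let $d=d_f$ where $f$ is not a multiple of $f_1$ on $(0,1]$. Then (a)–(c) fail for every $R$ and every active $P>0$. In particular, $U_d(R)>R$ for every $R>0$.*

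*(ii) Among Wasserstein costs and $f$-divergences, $U_d(R)=R$ holds for all $R>0$ exactly for $W_2^2$ and the multiples of $\mathrm{KL}(p_{\hat X}\Vert p_X)$.*

Thus the two measures treated in the Gaussian analysis of [1] are the only ones in these families for which its conclusion holds.

At high rates the penalty is small for every $d$. A standard Gaussian variable with correlation $(1+\rho^2)/2$ with $X$ has perfect perception and distortion $e^{-2R}$. Hence
$$U_d(R)-R\le-\tfrac12\ln\big(1-\tfrac14e^{-2R}\big).$$
A large relative penalty can therefore occur only at low rates.

### 3.2 Low Rates

Call $V\in L^2(0,1)$ *feasible* if $\int V=0$ and, at every level $P$ with $s_P>0$, some shape $u$ satisfies $\langle V,u\rangle\ge1$. Define
$$\kappa=\inf\{\|V\|^2:V\text{ feasible}\}\in[1,\infty].$$
The source is *sub-Gaussian* if, for some $\sigma$, $\mathbb Ee^{\lambda X}\le e^{\sigma^2\lambda^2/2}$ for all $\lambda$. It is *strictly* sub-Gaussian if $\sigma=1$ works, as it does for Gaussian and uniform sources.

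**Theorem 2** (Low-rate law). *Let $d$ be symmetric. If $X$ is sub-Gaussian, then $\liminf_{R\to0}U_d(R)/R\ge\kappa$. If $X$ is strictly sub-Gaussian, then*
$$\lim_{R\to0}\frac{U_d(R)}R=\kappa .$$

Informally, a weak channel can give $\mathbb E[X|Z]$ any shape, at a rate equal to half its second moment. A dedicated encoder aligns this conditional mean with one shape. A universal encoder needs an equally large component along a shape at every level.

**Theorem 3.** *Let $X\sim\gamma$ and $R\to0$.*

*(a) Under $W_1$, $\;U_d(R)/R\to2/(1+\sqrt{2/\pi})$.*

*(b) Under $d_{f_\alpha}$, the limit of $U_d(R)/R$ is finite for $\alpha>1/3$ and infinite for $0\le\alpha\le1/3$.*

*(c) Under total variation, $\;U_d(R)=\big(\tfrac1{16}+o(1)\big)R\ln(1/R)$.*

In particular, exchanging the arguments of the KL divergence changes the limit from $1$ to $\infty$. This is consistent with the approximate universality of [1], which compares distortions. The distortion gap is small at low rates, but closing it can take many times the original rate.

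### 3.3 One Encoder for All Perception Measures

The perception measure may itself be unknown at encoding time. Let $U_{\rm all}(R)$ be the infimum of $I(X;Z)$ over representations that are $\Omega(R)$-universal for every perception measure simultaneously, symmetric or not.

**Theorem 4.** *For $X\sim\gamma$ and $R\to0$,*
$$U_{\rm all}(R)=\big(\tfrac12+o(1)\big)R\ln(1/R).$$

So total variation already has the worst possible order of growth. In the main component of the construction, the conditional mean is $\sqrt R$ times a Student variable with two degrees of freedom, with its far tails flattened.

### 3.4 General Sources

**Theorem 5.** *Under $W_2^2$, every source satisfies $U_d(R)\le2R$ at every rate. Under each $W_q^q$ with $q\ne2$, and under each $f$-divergence, $U_d(R)/R$ is unbounded over finitely supported sources and positive rates. For the uniform source on three equally spaced points, $U_d(R)/R\to\infty$ as $R\to0$ under every $f$-divergence.*

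The first assertion follows quickly from [4] and is included for contrast.

## 4 Discussion

**Limitations.** Theorem 1 holds at every rate, but we evaluate the penalty only as $R\to0$, and the logarithmic factors grow slowly. The analysis concerns scalar sources with unlimited common randomness. For general $W_q$ and for Rényi orders above $1/3$, the constant $\kappa$ is left in variational form. The converse of Theorem 4 uses perception measures constructed for that purpose.

## 5 Conclusion

Exact universality of the Gaussian source relies on a match between the source and the perception measure. Without that match, the least-energy laws change shape along the tradeoff, and their geometry determines the low-rate cost of fixing the encoder. Extending the low-rate law to vector sources, where monotone rearrangement is unavailable, remains open.

## A Theoretical Results

### A.1 Preliminaries

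Let $v_Z$ be the nonincreasing function on $(0,1)$ with the law of $\mathbb E[X|Z]$. Every decoder satisfies $\mathbb E[X\hat X]=\mathbb E[\mathbb E[X|Z]\hat X]$, and for a given output law the monotone coupling maximizes this. So the least distortion with output law $\nu$ is attained and equals
$$D_Z(\nu)=1+\|T_\nu\|^2-2\langle v_Z,T_\nu\rangle. \tag{1}$$
This is the scalar form of [1, Theorem 4].

Let $\psi^*$ be the Legendre transform of $\lambda\mapsto\ln\mathbb Ee^{\lambda X}$. For sub-Gaussian $X$, the Donsker–Varadhan inequality applied to each posterior gives
$$I(X;Z)\ge\int_0^1\psi^*(v_Z)\,dt\ge\frac{\|v_Z\|^2}{2\sigma^2}. \tag{2}$$
For $X\sim\gamma$, the rate-distortion bound also gives $\|v_Z\|^2\le1-e^{-2I(X;Z)}$.

**Lemma 1.** *The minima defining $D(R,P)$ and $s_P$ are attained, and $\Omega(R)=\{(D,P):D\ge D(R,P)\}$. The function $P\mapsto s_P^2$ is convex, nonincreasing and continuous on $[0,\infty)$, with $s_0=1$. If its infimum is $0$, it takes each value in $(0,1]$ exactly once. If $d$ is symmetric, every level has a symmetric least-energy law.*

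*Proof.* Laws with bounded second moments are tight. Mutual information, distortion, second moment and $d$ are weakly lower semicontinuous. This gives attainment, the description of $\Omega(R)$, and lower semicontinuity of $s_P$. Convexity follows by mixing laws, and continuity then follows. A convex nonincreasing function is strictly decreasing wherever it exceeds its infimum. For the last claim, average a minimizer with its reflection. ∎

**Lemma 2.** *Let $0<\varepsilon\le1$, and suppose that $I(X;Z')\le R$ implies $\|v_{Z'}\|\le\varepsilon$. Then*
$$D(R,P)\ge1+s_P^2-2\varepsilon s_P\qquad\text{whenever }s_P\ge\varepsilon. \tag{3}$$
*If every level with $s_P\ge\varepsilon$ has a shape $u$ with $\langle v_Z,u\rangle\ge\varepsilon$, then $Z$ is $\Omega(R)$-universal.*

*Proof.* By (1), a reconstruction of rate at most $R$ and second moment $s^2$ has distortion at least $1+s^2-2\varepsilon s$. This gives (3), and also $D(R,P)\ge1-\varepsilon^2$ for all $P$.

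If $s_P\ge\varepsilon$, the hypothesis and (1) show that $Z$ meets the right side of (3). If $P$ is finite and $s_P<\varepsilon$, use the decoder of a level $P'<P$ with $s_{P'}=\varepsilon$. Its distortion is at most $1-\varepsilon^2$. If $P=\infty$, output $\mathbb E[X|Z]$, noting that $\|v_Z\|\ge\varepsilon$ by the hypothesis at level $0$. ∎

**Lemma 3.** *For every $\eta>0$ there is $c_\eta>0$ with the following property. If $\int v=0$ and $\|v\|_\infty\le c_\eta$, then some representation $Z$, uniform on $(0,1)$, has $\mathbb E[X|Z]=v(Z)$ and $I(X;Z)\le(1+\eta)\|v\|^2/2$. In particular, $\langle v_Z,T\rangle\ge\langle v,T\rangle$ for nonincreasing $T$.*

*Proof.* By truncating, centering and rescaling the identity, choose a bounded $\varphi$ with $\mathbb E\varphi(X)=0$, $\mathbb E[X\varphi(X)]=1$ and $\mathbb E\varphi(X)^2\le1+\eta/2$. Give $(X,Z)$ the density $1+\varphi(x)v(z)$ with respect to the product of $\mu$ and Lebesgue measure. The marginals and the conditional mean are as required. The rate bound follows from $(1+y)\ln(1+y)\le y+y^2/2+|y|^3$ for $|y|\le1/2$. The last claim is the rearrangement inequality. ∎

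**Lemma 4.** *Let $d=W_q^q$ and $\mathbb E|X|^q<\infty$. For $\lambda>0$, put*
$$\pi_\lambda(x)=\arg\min_y\{y^2+\lambda|x-y|^q\}.$$
*The law of $\pi_\lambda(X)$ is the unique least-energy law at level $\mathbb E|X-\pi_\lambda(X)|^q$. Every level with $0<s_P<1$ arises in this way.*

*Proof.* Couple a competing law optimally with $X$, and integrate the inequality defining the unique pointwise minimizer. This proves the first claim. By dominated convergence, $\mathbb E\pi_\lambda(X)^2$ is continuous in $\lambda$, with limits $0$ and $1$. Lemma 1 gives the second claim. ∎

The map $\pi_\lambda$ is odd and nondecreasing. For $x>0$,
$$\pi_\lambda(x)=\min(x,\lambda/2)\quad(q=1),\qquad 2\pi_\lambda(x)=\lambda q\,(x-\pi_\lambda(x))^{q-1}\quad(q>1). \tag{4}$$

### A.2 Gaussian Case

**Proof of Theorem 1.** Let $G=T_\gamma$. Let $W$ be standard Gaussian and jointly Gaussian with $X$, with correlation $\rho$. Then $I(X;W)=R$ and $v_W=\rho G$.

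*(c) ⇒ (a).* The representation $W$ attains distortion $e^{-2R}$. With output $s_PW$, it also attains the bound (3) for $\varepsilon=\rho$.

*(a) ⇒ (b).* Take $\Theta$-universal representations with rates tending to $R$, and run both decoders on each. A subsequential weak limit gives $(X,Y,\hat X)$ with
$$I(X;Y,\hat X)\le R,\quad \mathbb E(X-Y)^2\le e^{-2R},\quad \mathbb E(X-\hat X)^2\le D(R,P),\quad p_{\hat X}\in B_P.$$
Equality must then hold in $I(X;Y)\ge h(X)-h(X-Y)\ge R$. So $X-Y\sim\mathcal N(0,e^{-2R})$ is independent of $Y$, and we may write $Y=\rho W$. Also $I(X;\hat X|Y)=0$. By (1), $D(R,P)$ is attained by $T(W)$ for a nondecreasing $T:\mathbb R\to\mathbb R$.

Suppose $T$ is not affine. Then $1,w,T(w)$ are linearly independent on some bounded interval. So there is a bounded, compactly supported $b$ with
$$\int b\,dw=0,\qquad\int wb\,dw=-1,\qquad\int Tb\,dw=1.$$
Put $a(x)=\frac32x\mathbf 1_{[-1,1]}(x)$, and perturb the density $p$ of $(X,W)$ to $p+\theta a(x)b(w)$. For small $\theta>0$ this is a density with the same marginals. The derivative of its mutual information at $\theta=0$ is
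$$\iint a(x)b(w)\ln p(x,w)\,dx\,dw=-\frac{\rho}{1-\rho^2}<0.$$
The law of $T(W)$ is unchanged, and its distortion falls by $2\theta$. This contradicts optimality, so $T$ is affine.

*(b) ⇒ (c).* Let the optimal reconstruction have law $\nu=\mathcal N(m,s^2)$.

Suppose $s=0$, so that its distortion is at least $1$. With small probability, replace it by a standard Gaussian having correlation $3/4$ with $X$. By convexity the rate and perception constraints still hold, while the distortion falls. Hence $s>0$.

The reconstruction has correlation at most $\rho$ with $X$, so $\nu$ minimizes $D_W$ over $B_P$. Since $W_2(\xi,\nu)=\|T_\xi-m-sG\|$, equation (1) can be rewritten as
$$D_W(\xi)=1-\rho s+\int\Big[x^2-\frac\rho s(x-m)^2\Big]d\xi+\frac\rho sW_2^2(\xi,\nu). \tag{5}$$

For $\xi\in B_P$, put $\xi_\theta=(1-\theta)\nu+\theta\xi\in B_P$. We claim that $W_2^2(\xi_\theta,\nu)=o(\theta)$. Given $\eta>0$, choose $\xi'$ with bounded density relative to $\nu$ and $W_2(\xi,\xi')\le\eta$. Then $W_2(\xi_\theta,\xi'_\theta)\le\eta\sqrt\theta$. Talagrand's inequality [15] gives
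$$W_2^2(\xi'_\theta,\nu)\le2s^2\,\mathrm{KL}(\xi'_\theta\Vert\nu)=O(\theta^2).$$
The triangle inequality proves the claim.

Applying (5) to $\xi_\theta$ and letting $\theta\to0$ gives
$$\int\Big[x^2-\frac\rho s(x-m)^2\Big]d(\xi-\nu)\ge0\qquad\text{for all }\xi\in B_P.$$
Taking $\xi$ to be the reflection of $\nu$ forces $m=0$. Hence $(1-\rho/s)(\int x^2d\xi-s^2)\ge0$ on $B_P$. We have $s\neq\rho$ because $P$ is active, and $\xi=\gamma$ rules out $s<\rho$. Therefore $s>\rho$ and $s=s_P$. ∎

**Proof of Corollary 1.** In both families $\inf_Ps_P=0$, because $(1-\theta)\mathcal N(0,\theta)+\theta\gamma$ has finite perception loss for $0<\theta<1$. So $s_P<1$ for $P>0$. Suppose that $\mathcal N(0,s^2)$ is a least-energy law at level $P$, with $0<s<1$.

For $W_q^q$, Lemma 4 forces $\pi_\lambda(x)=sx$. By (4), this requires $q=2$.

For $d_f$, the convex function $s_P^2$ has a subgradient $-1/\lambda<0$ at $P$. Thus $\mathcal N(0,s^2)$ minimizes $d_f(\gamma,\nu)+\lambda\int x^2d\nu$. Its density relative to $\gamma$ is
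$$r(x)=s^{-1}\exp\big(-(s^{-2}-1)x^2/2\big).$$
The function $f$ is locally Lipschitz, and differentiable at $r(x)$ for almost every $x$. Bounded, compactly supported perturbations of $r$ with mean zero therefore show that $f'(r(x))+\lambda x^2$ is constant almost everywhere. So $f'(r)$ is affine in $\ln r$ on $(0,1/s)$. Since $f$ has its minimum $0$ at $1$, it is a multiple of $f_1$ on this interval.

Theorem 1 now gives (i), because $\Theta\subseteq\Omega(R)$. For necessity in (ii), note that $s_P$ takes every value in $(0,1)$, and that $P$ is active once $\rho<s_P$. For sufficiency, a centered Gaussian minimizes both $W_2^2$ and $\mathrm{KL}(\cdot\Vert\gamma)$ at fixed second moment. Hence $G$ is a shape at every level, and Lemma 2 applies to $W$ with $\varepsilon=\rho$. ∎

### A.3 Low Rates

From now on, $\varepsilon=\sqrt{2R}$.

**Proof of Theorem 2.** *Upper bound.* Let $X$ be strictly sub-Gaussian and $\kappa<\infty$. If $V$ is feasible and $V'$ is bounded and centered with $\|V-V'\|\le\eta<1$, then $V'/(1-\eta)$ is feasible. So bounded functions suffice in the definition of $\kappa$. For a bounded feasible $V$ and small $R$, apply Lemma 3 to $\varepsilon V$. By (2) and Lemma 2, the resulting representation is $\Omega(R)$-universal. Its rate is at most $(1+\eta)R\|V\|^2$.

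*Lower bound.* Let $R_n\to0$, and let $Z_n$ be $\Omega(R_n)$-universal with $I(X;Z_n)\le KR_n$. We show that $K\ge\kappa$. By (2), the functions $V_n=v_{Z_n}/\varepsilon_n$ are bounded in $L^2$. Pass to a subsequence converging weakly to a centered $V$.

Given $\eta>0$, there is $\delta>0$ with $\psi^*(y)\ge(1-\eta)y^2/2$ for $|y|\le\delta$. The sets $\{|v_{Z_n}|>\delta\}$ have measure tending to zero, so setting $V_n$ to zero on them does not change its weak limit. The first inequality in (2) then gives $(1-\eta)\|V\|^2\le K$. Thus $\|V\|^2\le K$.

It remains to show that $V$ is feasible. Fix $P$ with $s_P>0$, and let $u$ be the shape of a symmetric least-energy law. Let $w$ be bounded and centered, with $\|w\|<1$. For large $n$, Lemma 3 realizes $\varepsilon_nw$ at rate at most $R_n$. Hence
$$D(R_n,P)\le1+s_P^2-2\varepsilon_ns_P\langle w,u\rangle.$$
Let $\nu_n\in B_P$ be the output law of a decoder of $Z_n$ meeting $D(R_n,P)$, and put $T_n=T_{\nu_n}$. By (1),
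$$\|T_n\|^2-2\varepsilon_n\langle V_n,T_n\rangle\le s_P^2-2\varepsilon_ns_P\langle w,u\rangle.$$
Since $\|T_n\|\ge s_P$, it follows that $\|T_n\|\to s_P$ and $\langle V_n,T_n\rangle\ge s_P\langle w,u\rangle$.

Along a further subsequence, $\nu_n$ converges weakly to a law in $B_P$, which must be a least-energy law. The second moments converge too, so $T_n\to s_Pu'$ in $L^2$ for some shape $u'$. Therefore $\langle V,u'\rangle\ge\langle w,u\rangle$. The shape $u'$ does not depend on $w$, so letting $w\to u$ gives $\langle V,u'\rangle\ge1$. ∎

**Proof of Theorem 3(a).** Put $c=\sqrt{2/\pi}$ and $K=1+c$. By Lemma 4, the shapes are $G$ and the normalizations of $G$ clipped to $[-a,a]$, for $a>0$. The latter tend to $\operatorname{sgn}G$ as $a\to0$. So every feasible $V$ has $\langle V,G+\operatorname{sgn}G\rangle\ge2$. Since $\|G+\operatorname{sgn}G\|^2=2K$, we get $\kappa\ge2/K$.

Equality holds if $(G+\operatorname{sgn}G)/K$ is feasible. With $Y=|X|$, this says that $N(a)\ge K\sqrt{S(a)}$ for all $a>0$, where
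$$N(a)=\mathbb E[(1+Y)\min(Y,a)],\qquad S(a)=\mathbb E\min(Y,a)^2 .$$
Let $\phi$ be the normal density, $Q(a)=\Pr(Y>a)$ and $m=2\phi/Q$. Then
$$N=K-Q-2\phi+aQ,\qquad S=1-Q-2a\phi+a^2Q,$$
with $N'=Q(1+m)$ and $S'=2aQ$. The normal hazard rate $m$ is convex with $m'<1$ [16], and $a<m<a+1/a$ [17].

The function $F=N^2-K^2S$ vanishes at $0$ and at $\infty$. Its derivative has the sign of $N(1+m)-K^2a$. We show that $F\ge0$ on three ranges.

*For $a\le3/4$.* Convexity gives $m\ge c+c^2a$. Also $N''=-2\phi(a)(1+a)\ge-c(1+a)$. Hence
$$\frac{N(1+m)}a\ge\Big(K-\frac{ca}2-\frac{ca^2}6\Big)(K+c^2a)\ge K^2+a(0.427-0.494a-0.085a^2)\ge K^2 .$$
So $F$ increases from $0$ on this range.

*For $a\ge2$.* We have $N(1+m)\le K(1+a+1/a)\le K^2a$, so $F$ decreases to $0$.

*For $3/4\le a\le2$.* The slope $dN/dS=(1+m)/(2a)$ is decreasing, so $N$ is concave in $S$. For every $\theta>0$, the function $L_\theta=\frac K2(S/\theta+\theta)$ is affine in $S$ and at least $K\sqrt S$. It therefore suffices to check $N\ge L_{0.7}$ at the ends of $[3/4,5/4]$, and $N\ge L_{0.9}$ at the ends of $[5/4,2]$. To four decimals:

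| $a$ | $S$ | $N$ | $L_{0.7}$ | $L_{0.9}$ |
|---|---|---|---|---|
| $3/4$ | 0.3500 | 1.0823 | 1.0787 | |
| $5/4$ | 0.6622 | 1.4854 | 1.4797 | 1.4705 |
| $2$ | 0.9205 | 1.7354 | | 1.7285 |

Thus $\kappa=2/K$, and Theorem 2 applies. ∎

**Proof of Theorem 3(b).** The case $\alpha=1$ is in Corollary 1. Otherwise, for $b>0$, let $\nu_b$ have density $r_b$ relative to $\gamma$, where
$$r_b(x)\propto(1+x^2/b^2)^{-1/(1-\alpha)}\quad(\alpha<1),\qquad r_b(x)\propto(1-x^2/b^2)_+^{1/(\alpha-1)}\quad(\alpha>1).$$
There are constants $c$ and $\lambda>0$ such that $c-\lambda x^2$ is a subgradient of $f_\alpha$ on $[0,\infty)$ at $r_b(x)$, and is less than $f_\alpha'(\infty)$. By strict convexity, every $\xi\ne\nu_b$ satisfies
$$d(\gamma,\xi)>d(\gamma,\nu_b)-\lambda\int x^2d(\xi-\nu_b).$$
So $\nu_b$ is the unique least-energy law at level $d(\gamma,\nu_b)$. Its second moment is continuous in $b$, with limits $0$ and $1$. By Lemma 1, these laws account for all levels with $0<s_P<1$. Denote their shapes by $u_b$.

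Let $\hat X_b\sim\nu_b$. For $\alpha<1$, the density of $\hat X_b/b$ is proportional to
$$e^{-b^2y^2/2}(1+y^2)^{-1/(1-\alpha)}.$$
As $b\to0$, monotone convergence shows that this law and its absolute moments converge to those obtained by setting $b=0$. The limiting second moment is finite exactly when $\alpha>1/3$. For $\alpha>1$ the same argument applies, and the limit has compact support.

If $\alpha>1/3$, then $\int|u_b|$ is continuous and positive, with positive limits as $b\to0$ and $b\to\infty$. So a large multiple of $\operatorname{sgn}G$ is feasible, and $\kappa<\infty$.

If $\alpha\le1/3$, the variables $\hat X_b/b$ are tight as $b\to0$, while their second moments diverge. Hence the unit vectors $u_b$ tend to $0$ in measure, and therefore weakly. No $V$ is feasible, so $\kappa=\infty$. ∎

**Proof of Theorem 3(c).** Write $P=1-\theta$ with $0<\theta\le1$. Let $h$ be the inverse of $a\mapsto\Pr(|X|\le a)$. Let $Y^*$ denote the nonincreasing rearrangement of $|Y|$ on $(0,1)$.

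If $p_{\hat X}\in B_P$, then $\Pr(|\hat X|>y)\ge\theta-\Pr(|X|\le y)$ for all $y\ge0$. Consequently
$$\hat X^*(t)\ge g_\theta(t):=h((\theta-t)_+). \tag{6}$$
Equality holds for the symmetric law $\gamma|_{[-h(\theta),h(\theta)]}+(1-\theta)\delta_0\in B_P$. So this is a least-energy law. Since $h(t)\sim t\sqrt{\pi/2}$, we have $s_P^2=\|g_\theta\|^2\sim\pi\theta^3/6$ as $\theta\to0$.

Fix a small $\eta>0$, and put $k_\theta(t)=\sqrt{3/\theta}\,(1-t/\theta)_+$. Choose $\theta_1$ so that $(1-\eta)k_\theta\le g_\theta/s_P\le(1+\eta)k_\theta$ for $\theta\le\theta_1$. Direct integration gives
$$\int_0^\theta k_\theta(t)\frac{dt}{\sqrt t}=\frac4{\sqrt3},\qquad\int_t^\infty k_\theta(t)\frac{d\theta}\theta=\frac4{\sqrt{3t}}. \tag{7}$$

*Upper bound.* Put $\tau=R^{1/3}/\ln(1/R)$. Let $V$ be nonincreasing, with symmetric law and
$$V^*(t)=(1+3\eta)\frac{\sqrt3}4\max(t,\tau)^{-1/2}+C .$$
Here $C=1/\int g_{\theta_1}$, so that $C\int g_\theta\ge1\ge s_P$ for $\theta\ge\theta_1$.

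If $\theta\le\theta_1$ and $s_P\ge\varepsilon$, then $\tau/\theta\to0$ uniformly. Truncation at $\tau$ changes the first integral in (7) by at most $2\sqrt{3\tau/\theta}$. So for small $R$, $\langle V^*,g_\theta/s_P\rangle\ge1$ at every level with $s_P\ge\varepsilon$. By symmetry, this is the inner product of $V$ with a shape at that level.

Moreover, $\varepsilon\|V\|_\infty\to0$ and $\|V\|^2=(1+3\eta)^2\frac3{16}\ln(1/\tau)+O(1)$. Lemmas 2 and 3 give
$$U_d(R)\le(1+\eta)(1+3\eta)^2\big(\tfrac1{16}+o(1)\big)R\ln(1/R).$$

*Lower bound.* Let $Z$ be $\Omega(R)$-universal. We may assume $I(X;Z)\le R\ln(1/R)$. Put $w=v_Z^*$ and $J=[R^{1/3}\ln(1/R),\theta_1]$.

For small $R$ and all $\theta\in J$, Lemma 3 applies to $(1-\eta)\varepsilon$ times the shape found above. It gives
$$D(R,P)\le1+s_P^2-2(1-\eta)\varepsilon s_P .$$
Consider a decoder of $Z$ meeting this constraint. By (6), $\hat X^*=g_\theta+r$ with $r\ge0$. By the rearrangement inequality, its distortion is at least
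$$1+\|g_\theta+r\|^2-2\langle w,g_\theta+r\rangle\ge1+s_P^2-2\langle w,g_\theta\rangle-\|w\|^2 .$$
By (2), $\|w\|^2\le2R\ln(1/R)$, which is $o(\varepsilon s_P)$ uniformly on $J$. Hence $\langle w,k_\theta\rangle\ge(1-3\eta)\varepsilon$ on $J$.

Put $F=\int_Jk_\theta\,d\theta/\theta$ and $L=\int_Jd\theta/\theta\sim\frac13\ln(1/R)$. Then $\langle w,F\rangle\ge(1-3\eta)\varepsilon L$. By (7), $F(t)\le4/\sqrt{3t}$, and so
$$\|F\|^2=\int_J\langle F,k_\theta\rangle\frac{d\theta}\theta\le\frac{16}3L.$$
Cauchy–Schwarz and (2) yield $I(X;Z)\ge\|w\|^2/2\ge(1-3\eta)^2\frac3{16}RL$. Letting $\eta\to0$ in both bounds completes the proof. ∎

### A.4 One Encoder for All Perception Measures

Put $\Lambda_Z(t)=\int_0^tv_Z$. This concave function is the maximum of $\mathbb E[X\varphi(Z)]$ over $0\le\varphi\le1$ with $\mathbb E\varphi(Z)=t$. It can therefore only increase when information is added to $Z$. We use Hardy's lemma, which follows by integration by parts: for $w,T\in L^2$ with $T$ nonincreasing,
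$$\int_0^1w=0\ \text{ and }\ \int_0^tw\ge0\ \text{ for all }t\quad\Longrightarrow\quad\langle w,T\rangle\ge0. \tag{8}$$

Let $\ell(t)=\sqrt{t(1-t)}$. Obtain $\ell_\tau$ by replacing $\ell$ with its chords on $[0,\tau]$ and $[1-\tau,1]$, and put $V_\tau=\ell_\tau'$. This function is centered and nonincreasing, with $\|V_\tau\|_\infty\le\tau^{-1/2}$. Since $\ell'^2=\frac1{4t(1-t)}-1$,
$$\|V_\tau\|^2=\tfrac12\ln(1/\tau)+O(1). \tag{9}$$

**Proof of Theorem 4.** *Upper bound.* Let $Z'$ have rate at most $R$. Since $\Lambda_{Z'}(t)=\langle v_{Z'},\mathbf 1_{(0,t)}-t\rangle$, inequality (2) and Cauchy–Schwarz give
$$\Lambda_{Z'}\le\min(\varepsilon\ell,\Lambda_X).$$
Fix $\eta\in(0,1)$. Put $\delta=R/24$ and $M=\sqrt{2/\eta}$, and choose $K\ge1$ with $\sqrt{2/K}\le c_\eta$. Let $Z=(Z_1,Z_2,Z_3)$ have the following components, conditionally independent given $X$.

1. $Z_1$ realizes $\varepsilon V_{KR}$ through Lemma 3. Then $\Lambda_{Z_1}=\varepsilon\ell$ on $[KR,1-KR]$. By (9), its rate is at most $\frac{1+\eta}2R\ln(1/R)+O(R)$.

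2. $Z_2$ equals $\operatorname{sgn}(X)\mathbf 1\{|X|>M\}$ with probability $KR/\Pr(X>M)$, and is an erasure otherwise. Its rate is $O(R)$ for fixed $\eta$. On $[\eta R,KR]$ we have $\Lambda_{Z_2}(t)\ge Mt\ge\varepsilon\ell(t)$.

3. Let $\Pr(X>b)=\eta R$. The variable $Z_3$ identifies the cell of $X$ in a partition consisting of $[-b,b]$ and intervals of length $\delta$. Then $\Lambda_{Z_3}(t)\ge\Lambda_X(t)-\delta t$ on $[0,\eta R]$. Given $|X|>b$, the index $\lfloor(|X|-b)/\delta\rfloor$ has mean at most $1/\delta$, hence entropy at most $1+\ln(1+1/\delta)$. So $H(Z_3)\le(4\eta+o(1))R\ln(1/R)$.

The three conditional means have symmetric laws, so the same bounds hold with $t$ replaced by $1-t$. Therefore $\Lambda_Z(t)\ge\Lambda_{Z'}(t)-\delta\min(t,1-t)$ for all $t$. Applying (8) to $v_Z-v_{Z'}+\delta\operatorname{sgn}(\frac12-t)$ and using (1) gives
$$D_Z(\nu)\le D_{Z'}(\nu)+2\delta\|T_\nu\|\qquad\text{for every }\nu. \tag{10}$$

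The final representation includes an independent coin. With probability $1-R$ it reveals $Z$. With probability $R$ it reveals a standard Gaussian $W$ having correlation $3/4$ with $X$. Its rate is at most $(\frac12+5\eta+o(1))R\ln(1/R)$, and it does not depend on $d$.

Now fix any $d$ and $P$. Let $Z'$ be an optimal reconstruction, with law $\nu\in B_P$ and distortion $D=D(R,P)$. For small $R$ we have $3/4\le D\le2$, and so $\|T_\nu\|\le3$. Decode $Z$ optimally to the law $\nu$, and output $W$ when $W$ is received. The output law $(1-R)\nu+R\gamma$ lies in $B_P$ by convexity. By (10), the distortion is at most
$$(1-R)(D+6\delta)+R/2\le D-R/4+6\delta=D.$$

*Lower bound.* Let $Z$ be universal for all perception measures. We may assume $I(X;Z)\le R\ln(1/R)$, so that $\|v_Z\|^2=o(\varepsilon)$. Put $\tau=R\ln(1/R)$, and fix a small $\eta>0$.

For $t\in[\tau,1-\tau]$, let $\chi_t=(\mathbf 1_{(0,t)}-t)/\ell(t)$, and let $\nu_t$ be the law of $\chi_t/2$. Define a perception measure by
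$$d_t\big(\gamma,\ \theta\gamma+(1-\theta)\nu_t\big)=1-\theta\qquad(0\le\theta\le1),$$
with value $\infty$ at all other laws. Since $\varepsilon\|\chi_t\|_\infty\to0$ uniformly in $t$, Lemma 3 gives $D(R,1)\le\frac54-(1-\eta)\varepsilon$ under $d_t$.

The law $\xi=\theta\gamma+(1-\theta)\nu_t$ has second moment $\frac14+\frac34\theta$. Also $\|T_\xi-\chi_t/2\|^2=W_2^2(\xi,\nu_t)\le\frac54\theta$. By (1),
$$D_Z(\xi)\ge\tfrac54+\tfrac34\theta-\langle v_Z,\chi_t\rangle-\sqrt{5\theta}\,\|v_Z\|\ge\tfrac54-\frac{\Lambda_Z(t)}{\ell(t)}-\tfrac53\|v_Z\|^2 .$$
Universality thus forces $\Lambda_Z\ge(1-2\eta)\varepsilon\ell$ on $[\tau,1-\tau]$. By concavity, $\Lambda_Z\ge(1-2\eta)\varepsilon\ell_\tau$ everywhere.

Now (8) with $T=V_\tau$ gives $\langle v_Z,V_\tau\rangle\ge(1-2\eta)\varepsilon\|V_\tau\|^2$. By Cauchy–Schwarz, (2) and (9),
$$I(X;Z)\ge(1-2\eta)^2\big(\tfrac12+o(1)\big)R\ln(1/R).$$
Letting $\eta\to0$ in both bounds completes the proof. ∎

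### A.5 General Sources

**Proof of Theorem 5.** *The case $W_2^2$.* By [4, Theorem 1], the least distortion attainable from $Z$ at level $P$ is $a+(\sqrt b-\sqrt P)_+^2$. Here $a$ is the minimum mean squared error and $b=W_2^2(\mu,p_{\mathbb E[X|Z]})$.

Let $Z$ consist of optimal rate-$R$ reconstructions for $P=\infty$ and $P=0$, conditionally independent given $X$. Then $I(X;Z)\le2R$. Any representation of rate at most $R$, with parameters $(a',b')$, satisfies $a\le a'$ and $a+b\le a'+b'$.

If $b\le b'$, then $Z$ is at least as good at every level. If $b>b'$, the difference $(\sqrt b-p)_+^2-(\sqrt{b'}-p)_+^2$ is nonincreasing in $p\ge0$. It is therefore at most $b-b'\le a'-a$, and the same conclusion holds.

In the remaining cases the sources are bounded and symmetric. By Theorem 2, it suffices to bound $\kappa$ from below.

*The case $d_f$.* Let $\mu$ be uniform on $\{0,\pm x_0\}$, with $x_0^2=3/2$. The map sending every point other than $\pm x_0$ to $0$ preserves $\mu$, so it does not increase $d_f$. Hence every least-energy law is supported on $\{0,\pm x_0\}$. Its shape is supported on a set of measure $s_P^2/x_0^2$.

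The laws $(1-\theta)\delta_0+\theta\mu$ with $0<\theta<1$ have finite divergence, so $s_P$ takes arbitrarily small positive values. For any fixed $V\in L^2$, the inner products with the corresponding shapes tend to zero. Thus $\kappa=\infty$.

*The case $W_q^q$ with $q\ne2$.* Fix $k$. Let $X$ be symmetric, with $\Pr(|X|=M^i)\propto M^{-qi}$ for $i=1,\dots,k$. Rescaling to unit variance does not change the shapes.

For $\lambda_j=M^{j(2-q)}$ we have $\pi_{\lambda_j}(x)=M^j\pi_1(x/M^j)$. Let $u_j$ be the normalization of $\pi_{\lambda_j}(T_\mu)$. By Lemma 4, it is the unique shape at its level.

By (4), $0<\pi_1(x)\le\min(x,\frac q2x^{q-1})$ for $x>0$. So the integral of $u_j^2$ over $\{|T_\mu|=M^i\}$, divided by its integral over $\{|T_\mu|=M^j\}$, equals
$$M^{-q(i-j)}\frac{\pi_1(M^{i-j})^2}{\pi_1(1)^2}\le C_q\,M^{-|q-2|\,|i-j|}.$$
As $M\to\infty$, the shapes $u_1,\dots,u_k$ concentrate on disjoint sets, so $\|\sum_ju_j\|^2\to k$. Every feasible $V$ has $\langle V,\sum_ju_j\rangle\ge k$. Hence $\kappa\ge k^2/\|\sum_ju_j\|^2$, which tends to $k$. Since $k$ was arbitrary, the ratio is unbounded. ∎
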